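\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\smallskip\par{\sc Proof.}\enspace}{\hfill\rule[-1pt]{5pt}{10pt}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\Dn}{\mathbb{D}^{1,2}_{\nu}}
\newcommand{\Wn}{\mathbb{W}^{1,2}_{\nu}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
\LARGE\textsf{Weak and strong Sobolev spaces for strongly positive densities on the Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
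The Wick product Poincar\'e inequality of Lanconelli \cite{L} for a strongly positive density $\nu$ has two natural domains: the closure of the smooth cylindrical functions, and the space of all weakly differentiable functions of finite energy. We ask whether they coincide. We prove that they do if $\nu\in\mathbb{D}^{1,1}$ and $\beta=D\nu/\nu$ satisfies $E_\nu[|\beta|^2/\log^2(e+|\beta|)]<\infty$. This is weaker than the finite Fisher information condition of R\"ockner and Zhang, and the proof covers every density satisfying the Hamza condition. On an infinite dimensional Wiener space the exponent $2$ of the logarithm cannot be increased, even for countable convex combinations of stochastic exponentials that are bounded below. For the density we construct, all directional logarithmic derivatives are square integrable and Markov uniqueness fails. A second counterexample lies in $\cL^p$ for every $p<2$.
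\end{abstract}

\noindent\textbf{Keywords:} abstract Wiener space, strong positivity, weighted Sobolev spaces, Markov uniqueness, stochastic exponentials.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60H07, 46E35, 31C25.

\section{Introduction}

The \emph{Meyers--Serrin} theorem for a standard Gaussian measure $\mu$ is the identity
\begin{equation}\label{MS}
\mathbb{D}^{1,2}=\mathbb{W}^{1,2}.
\end{equation}
On the left is the Sobolev closure of the smooth cylindrical functions. On the right is the space of square integrable functions with a square integrable weak gradient. The identity holds on every abstract Wiener space (Sugita \cite{S}).

If $\mu$ is replaced by $\nu d\mu$, the corresponding spaces $\Dn$ and $\Wn$ may differ. In finite dimension they agree whenever $\nu$ is continuous and positive, but Zhikov \cite{Z} found a planar counterexample with a weight that is singular at one point. R\"ockner and Zhang \cite{RZ} proved equality, in the language of Markov uniqueness and also on the Wiener space, when $\nu>0$ and $\sqrt{\nu}\in\mathbb{D}^{1,2}$, that is, when
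\begin{equation}\label{Fisher}
E_\nu[|\beta|^2]<\infty,\qquad \beta:=D\nu/\nu .
\end{equation}
See Cattiaux and Fradon \cite{CF} and T\"olle \cite{T} for further finite dimensional results, and Ferrari \cite{F} and Addona \cite{A} for Gaussian Sobolev spaces with regular weights. Infinite dimensional counterexamples to Markov uniqueness, of phase transition type, are due to Eberle \cite[Chapter 5]{E}.

Lanconelli \cite{L} proved the inequality
\begin{equation}\label{WP}
0\leq E_\nu[F^2]-\langle\langle F\diamond F,\nu\rangle\rangle\leq E_\nu[|DF|^2],\qquad F\in\mathbb{D}^{1,3},
\end{equation}
for densities $\nu\in\cG_{\sqrt2}$ that are strongly positive in the sense of Nualart and Zakai \cite{NZ}; see \cite{DLS} for an extension. He observed that the natural domain would be a Sobolev space over $\nu d\mu$, and that closability of the gradient was not known. Closability turns out to be no obstacle: for every strongly positive density, both $\Dn$ and $\Wn$ are well defined and (\ref{WP}) holds on both (Proposition \ref{domain}). The question of this paper is whether these two natural domains are the same. In finite dimension they are, because strongly positive densities are smooth and positive.

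We answer the question in terms of
\begin{equation}\label{Ikappa}
I_\kappa(\nu):=E_\nu\Big[\frac{|\beta|^2}{\log^\kappa(e+|\beta|)}\Big],\qquad \nu\in\mathbb{D}^{1,1}.
\end{equation}
If $I_2(\nu)<\infty$, then $\Dn=\Wn$. This relaxes (\ref{Fisher}), and it holds for all densities satisfying the Hamza condition (\ref{Hamza}), strongly positive or not. On the other hand, in infinite dimension there is a countable convex combination of stochastic exponentials, with $I_\kappa(\nu)<\infty$ for every $\kappa>2$, for which $\Dn$ has infinite codimension in $\Wn$. In particular, Markov uniqueness can fail for a countable mixture of Cameron--Martin shifts of $\mu$. We know of no earlier counterexample of this kind.

The construction starts from the strongly positive densities
\begin{equation}\label{block}
L_\theta(x)=\prod_{i=1}^N\Big(1+\frac{\theta\, g(x_i)}{\sqrt N}\Big),\qquad
g(t)=\frac{e^{at-a^2/2}-1}{\sqrt{e^{a^2}-1}},
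\end{equation}
which are familiar from sparse signal detection (Ingster \cite{I}). For large $N$, telling $L_\theta$ from $L_0=1$ is as easy as detecting a Gaussian shift of size $\theta$. Yet one measure can be transported to the other over a distance of order $\theta/a$ only. With such blocks we build two curves of finite length that approach each other but remain statistically separated. The use of ever faster coordinates is inspired by Eberle's examples, and the use of two channels meeting in a negligible set by Zhikov's.

Section 2 fixes the notation and defines the weighted spaces. Section 3 treats strongly positive densities and the blocks (\ref{block}). Section 4 contains the two main results (Theorems \ref{positive} and \ref{negative}) and a counterexample with higher integrability (Theorem \ref{Lp}).

\section{Framework}

We refer to Bogachev \cite{B} for the standard facts recalled here. The letter $C$ denotes constants that may change from line to line.

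\subsection{The spaces $\mathbb{D}^{1,p}$ and $\cG_\lambda$}

Let $(H,W,\mu)$ be an infinite dimensional abstract Wiener space. After choosing an orthonormal basis we may take $H=\ell^2$, with norm $|\cdot|$, and let $\mu$ be the standard Gaussian product measure on $\mathbb{R}^{\mathbb{N}}$. We write $E$ for the expectation and $\cL^p$ for the Lebesgue spaces of $\mu$. For $h\in H$, $\delta(h)$ is the Wiener integral and $\cE(h)=\exp\{\delta(h)-|h|^2/2\}$ is the stochastic exponential. The Wick product is determined by $\cE(h)\diamond\cE(k)=\cE(h+k)$, also for complex arguments, with $|h|^2$ extended bilinearly.

The operator $\Gamma(\lambda)$ multiplies the $n$-th chaos by $\lambda^n$. The space $\cG_\lambda$ consists of the chaos expansions with $\|\Gamma(\lambda)F\|_2<\infty$, and $\cG^*=\bigcup_{\lambda>0}\cG_\lambda$. Let $\cS$ be the set of functions $\varphi(\delta(h_1),\dots,\delta(h_n))$ with $\varphi\in C_b^\infty(\mathbb{R}^n)$. Its closure under the norm $\|F\|_p+\||DF|\|_p$ is $\mathbb{D}^{1,p}$.

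A measurable function $F$ has \emph{weak gradient} $DF:W\to H$ if for every $h\in H$
\begin{equation}\label{ray}
F(w+h)-F(w)=\int_0^1\langle DF(w+th),h\rangle\,dt\qquad\mbox{for $\mu$-a.e. }w,
\end{equation}
with an absolutely convergent integral. Such a function has absolutely continuous versions along almost all lines of a given direction. Hence $DF$ is unique and obeys the product and chain rules. We use three standard facts.

\medskip\noindent\textbf{(G1)} For $p=1,2$, a function $F\in\cL^p$ lies in $\mathbb{D}^{1,p}$ if and only if it has a weak gradient with $|DF|\in\cL^p$. It suffices to check (\ref{ray}) for finitely supported rational $h$. If $F$ and $|DF|$ are bounded, the approximants from $\cS$ can be taken uniformly bounded together with their gradients. All of this follows by conditioning on finitely many coordinates and mollifying.

\medskip\noindent\textbf{(G2)} Let $w,z$ be independent with law $\mu$, and put $w_t=w\cos t+z\sin t$. For $f\in\mathbb{D}^{1,1}$, the process $t\mapsto f(w_t)$ has an absolutely continuous version. Given $w_t$, its derivative at $t$ is a centered Gaussian variable with variance $|Df(w_t)|^2$. For $f\in\cS$ this is the Maurey--Pisier rotation \cite{P}, and the general case follows by approximation.

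\medskip\noindent\textbf{(G3)} For $0<\tau<\pi/2$ let $Q_\tau f(w)=\int f(w_\tau)d\mu(z)$, so that $Q_\tau=\Gamma(\cos\tau)$. For $f\in\mathbb{D}^{1,1}$ we have $DQ_\tau f=\cos\tau\,Q_\tau Df$. For $f\in\cL^2$ we have $Q_\tau f\in\mathbb{D}^{1,2}$ and
\begin{equation}\label{Mehler}
\langle DQ_\tau f(w),h\rangle=\cot\tau\int f(w_\tau)\,\delta(h)(z)\,d\mu(z).
\end{equation}

\subsection{The spaces $\Dn$ and $\Wn$}

Let $\nu$ be a probability density with respect to $\mu$. We write $E_\nu$ and $\cL^2_\nu$ for the expectation and the $\cL^2$ space of $\nu d\mu$. The density satisfies the \emph{Hamza condition} if $\nu>0$ a.e.\ and, for every $h\in H$,
\begin{equation}\label{Hamza}
\int_0^1\frac{dt}{\nu(w+th)}<\infty\qquad\mbox{for $\mu$-a.e. }w.
\end{equation}
This is a form of the closability condition of Albeverio and R\"ockner \cite{AR}.

\begin{definition}
Let $\nu$ satisfy the Hamza condition. The space $\Wn$ consists of the $F\in\cL^2_\nu$ that have a weak gradient with $|DF|\in\cL^2_\nu$. Its squared norm is $E_\nu[F^2+|DF|^2]$. The space $\Dn$ is the closure of $\cS$ in $\Wn$.
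\end{definition}

The space $\Wn$ is complete. Indeed, put $q_t(w)=\nu(w+th)\cE(-th)(w)$. For $K\in\cL^2_\nu$,
\[
\Big(\int_0^1|K(w+th)|\,dt\Big)^2\leq\int_0^1K(w+th)^2q_t(w)\,dt\cdot\int_0^1\frac{dt}{q_t(w)} .
\]
The first factor has expectation $E_\nu[K^2]$ by the Cameron--Martin formula, and the second is finite a.e. Hence (\ref{ray}) passes to the limit, in probability, along Cauchy sequences. In particular $D$ is closable on $\cS$ in $\cL^2_\nu$. By the chain rule, $E_\nu[\langle DF,DG\rangle]$ is a Dirichlet form on each of the domains $\Dn$ and $\Wn$.

We also need a convexity property of (\ref{Ikappa}). For $\kappa>0$, the function $u^2\log^{-\kappa}(e+u)$ is comparable to the increasing convex function $\int_0^u(u-t)\log^{-\kappa}(e+t)\,dt$. Suppose that $\nu=\int\nu_\omega\,d\pi(\omega)$ is a mixture of positive densities, absolutely convergent in $\mathbb{D}^{1,1}$. Then $D\nu/\nu$ is the average of $D\nu_\omega/\nu_\omega$ with weights $(\nu_\omega/\nu)d\pi$, and Jensen's inequality gives
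\begin{equation}\label{Jensen}
I_\kappa(\nu)\leq C_\kappa\int I_\kappa(\nu_\omega)\,d\pi(\omega).
\end{equation}

\section{Strongly positive densities}

\begin{definition}
A probability density $\nu$ is \emph{strongly positive} if $\nu d\mu=\mu*\rho$ for some probability measure $\rho$ on $\mathbb{R}^{\mathbb{N}}$.
\end{definition}

By the theorems of Bochner and Kolmogorov, this says that $h\mapsto E[\nu\,\cE(ih)]$ is positive definite. For $\nu\in\cG^*$ it is therefore equivalent to the positivity of $\Gamma(\lambda)\nu$ for all $\lambda\geq1$, which is the definition used in \cite{L}. See \cite[Proposition 5.1]{NZ} and \cite[Remark 3.2]{DLS}.

For real trigonometric polynomials $F$ in finitely many coordinates, the definition of $\diamond$ gives
\begin{equation}\label{Wickform}
E_\nu[F\diamond F]=\int\big(E[F(x+\cdot)]\big)^2d\rho(x),
\end{equation}
as in \cite[Proposition 3.1]{DLS}. The right side is a continuous quadratic form on $\cL^2_\nu$, which we denote by $\langle\langle F\diamond F,\nu\rangle\rangle$. By continuity it agrees with the pairing of \cite{L} when $\nu\in\cG_{\sqrt2}$ and $F\in\mathbb{D}^{1,3}$.

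\begin{proposition}\label{domain}
Every strongly positive density satisfies the Hamza condition, and the inequalities in (\ref{WP}) hold for all $F\in\Wn$.
\end{proposition}

\begin{proof}
The null sets of $\mu*\rho$ are preserved by shifts in $H$. So $\{\nu=0\}$ is invariant under these shifts up to $\mu$-null sets, and it is $\mu$-null by the zero-one law.

Fix $h\neq0$ and write points as $y+th$, with $y$ in a coordinate hyperplane not containing $h$. Both $\mu$ and $\mu*\rho$ have a nondegenerate Gaussian measure on $\mathbb{R}h$ as a convolution factor. Under either measure, the conditional law of $t$ given $y$ thus has a continuous positive density. On almost every line, $\nu$ is a.e.\ a positive multiple of the ratio of these two densities. This proves (\ref{Hamza}).

Let $F\in\Wn$ and fix Borel versions of $F$ and $DF$. For $\rho$-a.e.\ $x$, both are square integrable under the shift of $\mu$ by $x$, and (\ref{ray}) holds a.e.\ under that measure for all finitely supported rational $h$. By (G1), $F(x+\cdot)\in\mathbb{D}^{1,2}$. The Gaussian Poincar\'e inequality gives
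\[
0\leq E[F(x+\cdot)^2]-\big(E[F(x+\cdot)]\big)^2\leq E[|DF(x+\cdot)|^2].
\]
Integrate with respect to $\rho$.
\end{proof}

\begin{example}\label{mixture}\rm
A countable convex combination $\nu=\sum_nc_n\cE(h_n)$ is strongly positive, with $\rho$ giving mass $c_n$ to $h_n$. Suppose that
\begin{equation}\label{weakmoment}
\sum_nc_n\langle h_n,h\rangle^2\leq C|h|^2,\qquad h\in H.
\end{equation}
Then $\delta(h)\in\cL^2_\nu$ for every $h\in H$. By Jensen's inequality, so is the directional logarithmic derivative $\nu^{-1}\sum_nc_n\langle h_n,h\rangle\cE(h_n)$. If $\mathcal{N}$ is the number operator, it follows that
\begin{equation}\label{generator}
\mathcal{A}G:=-\mathcal{N}G+\frac1\nu\sum_nc_n\langle h_n,DG\rangle\,\cE(h_n),\qquad G\in\cS,
\end{equation}
takes values in $\cL^2_\nu$. We say that \emph{Markov uniqueness fails} if $\mathcal{A}$ has two different self-adjoint extensions that generate Markov semigroups on $\cL^2_\nu$.
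\end{example}

We now turn to the densities (\ref{block}) on $\mathbb{R}^N$. We write $E_\theta$ for the expectation under $L_\theta d\mu$ and set $\zeta=N^{-1/2}\sum_{i\leq N}g(x_i)$.

\begin{lemma}\label{blocklemma}
Let $a\geq1$ and $r,\eta>0$. If $N$ is large enough, the following hold for all $\theta\in[0,r]$.
\begin{itemize}
\item[(a)] $L_\theta=\int\cE(y)\,d\rho_\theta(y)$ for a product probability $\rho_\theta$ on $\{0,a\}^N$. Its coordinates have variance at most $1$, and its mean has squared norm at most $2a^2r^2e^{-a^2}$.
\item[(b)] $\|\Gamma(\lambda)L_\theta\|_2^2\leq\exp\{r^2e^{-(1-\lambda^2)a^2}\}$ for $0<\lambda<1$, and $\|L_\theta\|_p\leq2e^{(p-1)\theta^2/2}$ for $1\leq p\leq2$.
\item[(c)] $E_\theta[|D\log L_\theta|^2]\leq4a^2r^2$.
\item[(d)] $\big|\frac{d}{d\theta}E_\theta[G]\big|\leq\frac2a\,E_\theta[|DG|^2]^{1/2}$ for $G\in C_b^\infty(\mathbb{R}^N)$.
\item[(e)] Under $L_\theta d\mu$, the variable $\zeta$ can be coupled with a standard normal $Z$ so that $P(|\zeta-\theta-Z|>1)\leq\eta$. Moreover $E_\theta[(|D\zeta|^2-2a^2)_+]\leq\eta$.
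\end{itemize}
\end{lemma}

\begin{proof}
Put $\sigma^2=e^{a^2}-1>e^{a^2}/2$ and $\varepsilon=\theta/(\sigma\sqrt N)$. Then $E[g]=0$, $E[g^2]=1$ and $E[g'^2]=a^2e^{a^2}/\sigma^2<2a^2$. Take $N$ so large that $\varepsilon\leq\min\{1/2,a^{-2}\}$. The $i$-th factor of $L_\theta$ equals $1-\varepsilon+\varepsilon e^{ax_i-a^2/2}$. This gives (a), with coordinates equal to $a$ with probability $\varepsilon$. Each factor is at least $1/2$, so
\[
E_\theta[|D\log L_\theta|^2]=\theta^2E\Big[\frac{g'^2}{1+\theta g/\sqrt N}\Big]\leq4a^2\theta^2,
\]
which gives (c).

For (b), we have $\|\Gamma(\lambda)L_\theta\|_2^2=(1+\varepsilon^2(e^{\lambda^2a^2}-1))^N$ and $(e^{\lambda^2a^2}-1)/\sigma^2\leq e^{-(1-\lambda^2)a^2}$. Also, the third derivative of $(1+t)^p$ is bounded on $t\geq-1/2$, uniformly in $p\in[1,2]$. Hence $E[L_\theta^p]=(1+p(p-1)\theta^2/(2N)+O(N^{-3/2}))^N$, uniformly in $p$ and $\theta$.

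For (d), let $H_n$ be the monic Hermite polynomials. Then $g=\sigma^{-1}\sum_{n\geq1}a^nH_n/n!$. The function $\tilde g=\sigma^{-1}\sum_{n\geq1}a^nH_{n-1}/n!$ satisfies $E[fg]=E[f'\tilde g]$ for $f\in C_b^\infty(\mathbb{R})$, and
\[
E[\tilde g^2]=\frac1{\sigma^2}\sum_{n\geq1}\frac{a^{2n}}{n\cdot n!}\leq\frac2{\sigma^2}\sum_{n\geq1}\frac{a^{2n}}{(n+1)!}\leq\frac2{a^2}.
\]
Let $L^{(i)}\leq2L_\theta$ be the product with the $i$-th factor removed. Then
\[
\Big|\frac d{d\theta}E_\theta[G]\Big|=\frac1{\sqrt N}\Big|\sum_iE[\partial_iG\,\tilde g(x_i)L^{(i)}]\Big|
\leq\frac{\sqrt2}{a\sqrt N}\sum_iE[(\partial_iG)^2L^{(i)}]^{1/2},
\]
and the Cauchy--Schwarz inequality gives (d).

For (e), the variables $g(x_i)$ are i.i.d.\ under $L_\theta d\mu$, with mean $\theta/\sqrt N$. Their moments converge to those of $g$ under $\mu$, uniformly in $\theta$. By the Berry--Esseen theorem, the distribution function of $\zeta-\theta$ converges to the standard normal one, uniformly in $\theta$. The quantile coupling therefore works for large $N$. Finally, $|D\zeta|^2=N^{-1}\sum_ig'(x_i)^2$ converges to $E[g'^2]<2a^2$ in mean square, uniformly in $\theta$.
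\end{proof}

We now combine infinitely many blocks. Take parameters $(a_n,r_n,\eta_n)$ with $a_n\geq1$ and
\begin{equation}\label{growth}
\sum_na_n^2r_n^2e^{-\varepsilon a_n^2}<\infty\qquad\mbox{for all }\varepsilon>0.
\end{equation}
Place the corresponding blocks of Lemma \ref{blocklemma} on disjoint sets of coordinates, leaving one coordinate $x_0$ unused. For a finitely supported $\theta\in\prod_n[0,r_n]$, let $L_\theta$ be the product of the block densities, and let $E_\theta$ be the expectation under $L_\theta d\mu$. The blocks are independent under this measure. Put $\|\theta\|_a^2=\sum_n\theta_n^2/a_n^2$.

Let $\theta^0(s)$ and $\theta^1(s)$, $s\geq k_0$, be two continuous, piecewise $C^1$ curves of such parameters, which involve only finitely many blocks on bounded intervals. Given weights $p_k>0$ with $\sum_{k\geq k_0}p_k=1/4$, define
\begin{equation}\label{nu}
\nu=\frac12+\sum_{k\geq k_0}p_k\int_k^{k+1}\big(L_{\theta^0(s)}+L_{\theta^1(s)}\big)\,ds,
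\qquad \ell_s(G)=E_{\theta^1(s)}[G]-E_{\theta^0(s)}[G].
\end{equation}

\begin{proposition}\label{scheme}
The density (\ref{nu}) is a countable convex combination of stochastic exponentials satisfying (\ref{weakmoment}), and $\nu\in\cG_\lambda$ for all $\lambda<1$. Suppose that
\begin{equation}\label{resistance}
\lim_{k\to\infty}\|\theta^1(k)-\theta^0(k)\|_a=0,\qquad
\sum_k\frac1{p_k}\int_k^{k+1}\big(\|\dot\theta^0\|_a^2+\|\dot\theta^1\|_a^2\big)ds<\infty,
\end{equation}
and that $\ell_k(F)\not\to0$ for some $F\in\Wn$. Then $\Dn$ has infinite codimension in $\Wn$, and Markov uniqueness fails.
\end{proposition}

\begin{proof}
By Lemma \ref{blocklemma}(a), all the $L_\theta$ are mixtures over one countable subset of $H$. The second moment of $\langle y,h\rangle$ under each mixing measure is at most $(1+2\sum_na_n^2r_n^2e^{-a_n^2})|h|^2$, which gives (\ref{weakmoment}). By (b) and (\ref{growth}), $\|\Gamma(\lambda)L_\theta\|_2$ is bounded in $\theta$ for each $\lambda<1$. Hence $\nu\in\cG_\lambda$.

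Let $G\in\cS$. Apply (d) in each block, and then the Cauchy--Schwarz inequality. Along any curve of parameters this gives
\begin{equation}\label{speed}
\Big|\frac d{ds}E_{\theta(s)}[G]\Big|\leq2\|\dot\theta(s)\|_a\,E_{\theta(s)}[|DG|^2]^{1/2}.
\end{equation}
On the segment from $\theta^0(k)$ to $\theta^1(k)$, this shows that $\ell_k(G)\to0$, since $|DG|$ is bounded. We may therefore integrate (\ref{speed}) along both curves from $k$ to infinity. The result is
\begin{equation}\label{tail}
|\ell_k(G)|\leq2R_k^{1/2}E_\nu[|DG|^2]^{1/2},
\end{equation}
where $R_k\to0$ is the tail of the series in (\ref{resistance}). Each $\ell_k$ is continuous on $\cL^2_\nu$, because $\nu\geq1/2$ and $L_\theta\in\cL^2$. So (\ref{tail}) extends to $\Dn$, and $\ell_k(G)\to0$ for every $G\in\Dn$.

For $\varphi\in C_b^\infty(\mathbb{R})$ the function $\varphi(x_0)F$ lies in $\Wn$. If it lies in $\Dn$, then so does $\varphi(x_0)^2F$. Since $\ell_k(\varphi(x_0)^2F)=E[\varphi(x_0)^2]\,\ell_k(F)$, this forces $\varphi=0$. The codimension is therefore infinite.

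Finally, $\Wn\subset\mathbb{D}^{1,2}$ by (G1) and $\nu\geq1/2$. For $K\in\Wn$ and $G\in\cS$, Gaussian integration by parts gives
\[
E[\langle DK,DG\rangle\,\cE(h_n)]=E[K(\mathcal{N}G-\langle h_n,DG\rangle)\,\cE(h_n)].
\]
Multiply by $c_n$ and sum; the series converge absolutely by (\ref{weakmoment}). We get $E_\nu[\langle DK,DG\rangle]=-E_\nu[K\mathcal{A}G]$. So the generators of the Dirichlet forms on $\Dn$ and on $\Wn$ both extend $\mathcal{A}$. They differ because their form domains differ.
\end{proof}

\section{Main results}

We begin with the positive result. By Proposition \ref{domain}, its first hypothesis holds for every strongly positive density.

\begin{theorem}\label{positive}
Let $\nu$ be a probability density satisfying the Hamza condition. If $\nu\in\mathbb{D}^{1,1}$ and $I_2(\nu)<\infty$, then $\Dn=\Wn$.
\end{theorem}

We approximate a bounded $F$ by $Q_\tau F$. The weighted energy of $Q_\tau F$ is under control except where $\nu$ drops by a fixed factor between $w$ and $w_\tau$. The errors made at different dyadic scales are almost orthogonal, so averaging over scales removes them.

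\begin{proof}
By truncation it suffices to treat $F\in\Wn$ with $|F|\leq1$. By (\ref{Mehler}), $|DQ_\tau F|\leq1/\tau$. Hence $Q_\tau F\in\Dn$, by (G1) and dominated convergence. Also $Q_\tau F\to F$ boundedly in probability as $\tau\to0$, and thus in $\cL^2_\nu$. Put
\[
\Psi(u)=\min\{u,u^3\},\qquad J(\tau)=E_\nu[\Psi(\tau|\beta|)].
\]
The proof has three parts.

\medskip\noindent\textsc{Drops of the density}\medskip

\noindent In the notation of (G2), let $B=\{\nu(w_\tau)\leq\nu(w)/2\}$. We claim that
\begin{equation}\label{drop}
\iint\nu(w)1_B\,d\mu(w)d\mu(z)\leq CJ(\tau).
\end{equation}
Let $f(t)$ be the absolutely continuous version of $\nu(w_t)$. On $B$ there is an interval $I\subset[0,\tau]$ on which $f$ passes from $f(0)$ to $f(0)/2$ and stays between these values. Since $u\leq\frac12+4\Psi(u)$ for $u\geq0$,
\[
\log2\leq\int_I\frac{|f'|}f\,dt\leq\frac12+\frac4\tau\int_I\Psi\Big(\frac{\tau|f'|}f\Big)dt .
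\]
As $\log2>1/2$ and $f\geq f(0)/2$ on $I$, it follows that
\[
f(0)1_B\leq\frac C\tau\int_0^\tau f\,\Psi\Big(\frac{\tau|f'|}f\Big)dt .
\]
By (G2), the integrand has expectation $E[\nu\,\Psi(\tau|\beta||Z|)]$, where $Z$ is an independent standard normal variable. The inequality $\Psi(uv)\leq(v+v^3)\Psi(u)$ now gives (\ref{drop}).

\medskip\noindent\textsc{The gradient at one scale}\medskip

\noindent We first note that if $|K|\leq\psi\leq1$ and $\psi\in\mathbb{D}^{1,1}$, then
\begin{equation}\label{dominated}
|DQ_\tau K|\leq\frac2\tau Q_\tau\psi+Q_\tau|D\psi|.
\end{equation}
Indeed, let $|h|=1$ and $X=\delta(h)(z)$. Using $|X|\leq1+X\tanh X$ and integrating by parts in $z$, we get
\[
\int\psi(w_\tau)|X|\,d\mu(z)\leq2Q_\tau\psi(w)+\sin\tau\,Q_\tau|D\psi|(w).
\]
Then (\ref{dominated}) follows from (\ref{Mehler}), with $h$ ranging over a countable dense set of unit vectors.

Fix a smooth $\phi:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $c\in2^{\mathbb{Z}}$ put $\phi_c=\phi(\nu/c)$. Then $\phi_c\in\mathbb{D}^{1,1}$ and
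\[
|D\phi_c|\leq C|\beta|\,1_{\{c/4\leq\nu\leq c/2\}} .
\]
Since $\phi_c|DF|\in\cL^2$, (G1) gives $F\phi_c\in\mathbb{D}^{1,1}$. Apply (G3) to $F\phi_c$ and (\ref{dominated}) to $F(1-\phi_c)$. Almost everywhere, for all $c\in2^{\mathbb{Z}}$ at once,
\begin{equation}\label{split}
|DQ_\tau F|\leq Q_\tau(\phi_c|DF|)+2Q_\tau|D\phi_c|+\frac2\tau Q_\tau(1-\phi_c).
\end{equation}
At the point $w$, choose $c$ with $c\leq\nu(w)<2c$. Let $m_\tau(w)$ be the first term on the right of (\ref{split}), and let $e_\tau=(|DQ_\tau F|-m_\tau)_+$.

Wherever $\phi_c(w_\tau)\neq0$ we have $\nu(w)\leq8\nu(w_\tau)$. Thus $\nu m_\tau^2\leq8Q_\tau(\nu|DF|^2)$, and
\begin{equation}\label{mainterm}
E_\nu[m_\tau^2]\leq8E_\nu[|DF|^2].
\end{equation}
Next, $1-\phi_c(w_\tau)\leq1_B$. Since $u\leq1+\Psi(u)$, we also have
\[
\tau\nu(w)|D\phi_c|(w_\tau)\leq C\nu(w)1_B+C\nu(w_\tau)\Psi(\tau|\beta(w_\tau)|).
\]
Combining these bounds with (\ref{drop}) and (\ref{split}), we obtain
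\begin{equation}\label{error}
0\leq e_\tau\leq\frac1\tau,\qquad E_\nu[e_\tau]\leq\frac C\tau J(\tau).
\end{equation}

\medskip\noindent\textsc{Averaging over scales}\medskip

\noindent Let $\tau_k=2^{-k}$. In each product $e_{\tau_k}e_{\tau_l}$ with $k\leq l$, use the first bound of (\ref{error}) for $k$ and the second for $l$. This gives
\[
E_\nu\Big[\Big(\sum_{k\geq1}\frac{e_{\tau_k}}k\Big)^2\Big]
\leq2\sum_{l\geq1}\frac{E_\nu[e_{\tau_l}]}l\sum_{k\leq l}\frac{2^k}k
\leq C\sum_{l\geq1}\frac{4^l}{l^2}J(\tau_l)\leq CI_2(\nu).
\]
The last inequality holds because, for $u>0$,
\[
\sum_{l\geq1}\frac{4^l}{l^2}\Psi(2^{-l}u)=u^2\sum_{l\geq1}\frac{2^{-|l-\log_2u|}}{l^2}\leq\frac{Cu^2}{\log^2(e+u)} .
\]
Set $S_n=\sum_{k\leq n}1/k$ and $F_n=S_n^{-1}\sum_{k\leq n}k^{-1}Q_{\tau_k}F\in\Dn$. Since $S_n\to\infty$, we have $F_n\to F$ in $\cL^2_\nu$. By (\ref{mainterm}),
\[
E_\nu[|DF_n|^2]^{1/2}\leq\sqrt8\,E_\nu[|DF|^2]^{1/2}+CI_2(\nu)^{1/2}/S_n .
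\]
So $(F_n)$ is bounded in the Hilbert space $\Dn$. A subsequence converges weakly there, and its limit is $F$.
\end{proof}

\begin{corollary}\label{cor}
We have $\Dn=\Wn$ in each of the following cases:
\begin{itemize}
\item[(i)] $\nu=\sum_nc_n\cE(h_n)$ is a convex combination with $\sum_nc_n|h_n|^2/\log^2(e+|h_n|)<\infty$;
\item[(ii)] $\nu$ is a strongly positive density in $\cG_\lambda$ for some $\lambda>1$.
\end{itemize}
\end{corollary}

\begin{proof}
Case (i) follows from (\ref{Jensen}). In case (ii), $\nu=Q_\tau f$ with $\cos\tau=1/\lambda$ and $0\leq f=\Gamma(\lambda)\nu\in\cL^2$. Two applications of the Cauchy--Schwarz inequality in (\ref{Mehler}) give $|D\nu|^2\leq\sqrt3\cot^2\tau\;\nu\,(Q_\tau f^2)^{1/2}$. Hence even (\ref{Fisher}) holds, so this case is also covered by \cite{RZ}.
\end{proof}

The second main result shows that strong positivity alone is not enough, and that the exponent $2$ in Theorem \ref{positive} is optimal.

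\begin{theorem}\label{negative}
On every infinite dimensional abstract Wiener space there is a countable convex combination $\nu\geq1/2$ of stochastic exponentials, satisfying (\ref{weakmoment}), such that:
\begin{itemize}
\item[(i)] $\nu\in\mathbb{D}^{1,1}$, $I_\kappa(\nu)<\infty$ for every $\kappa>2$, and $\nu\in\cG_\lambda$ for every $\lambda<1$;
\item[(ii)] $\Dn$ has infinite codimension in $\Wn$, and Markov uniqueness fails.
\end{itemize}
\end{theorem}

Along each of the two curves, one family of blocks records the time. A second family carries the label $i\in\{0,1\}$ of the curve. The label is repeatedly copied to a faster block and erased from the slower one, so cylindrical functions eventually lose sight of it. A function that reads the time first, and then looks in the right block, can still recover it.

\begin{proof}
We use Proposition \ref{scheme}.

\medskip\noindent\textsc{The density}\medskip

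\noindent Put $\varepsilon_j=(j+1)^{-4}$. For each $j\geq1$ take two blocks, $A_j$ and $B_j$, both with parameters
\[
a=2^j,\qquad r=r_j:=3+9\sqrt{\log(j+1)},\qquad\eta=\varepsilon_j/2 .
\]
Condition (\ref{growth}) holds. At an integer time $k\geq1$, the curve $\theta^i$ gives the value $r_j$ to $A_j$ for $j\leq k$, the value $ir_k$ to $B_k$, and $0$ to all other blocks. On the three thirds of $[k,k+1]$ it makes the following moves, in this order and each at constant speed:
\begin{enumerate}
\item $B_{k+1}$ goes from $0$ to $ir_{k+1}$;
\item $A_{k+1}$ goes from $0$ to $r_{k+1}$;
\item $B_k$ goes from $ir_k$ to $0$.
\end{enumerate}
Let $p_k=c\,4^{-k}k\log^3(k+1)$, where $c$ normalizes the sum to $1/4$, and define $\nu$ by (\ref{nu}).

We have $\|\theta^1(k)-\theta^0(k)\|_a=2^{-k}r_k\to0$, and $\|\dot\theta^i\|_a\leq3r_{k+1}2^{-k}$ on $[k,k+1]$. The series in (\ref{resistance}) is thus at most $C\sum_k1/(k\log^2(k+1))<\infty$.

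Let $L=L_{\theta^i(s)}$ with $s\in[k,k+1]$. Lemma \ref{blocklemma}(c) gives $E[L|D\log L|^2]\leq C4^k\log(k+1)$. In particular $E[|DL|]\leq C2^k\sqrt{\log(k+1)}$, so (\ref{nu}) converges absolutely in $\mathbb{D}^{1,1}$. Splitting according to whether $|D\log L|\leq2^{k/2}$, we get
\[
I_\kappa(L)\leq2^k+C_\kappa k^{-\kappa}4^k\log(k+1).
\]
By (\ref{Jensen}), $I_\kappa(\nu)\leq C_\kappa+C_\kappa\sum_kk^{1-\kappa}\log^4(k+1)$, which is finite for $\kappa>2$. It remains to find $F\in\Wn$ with $\ell_k(F)\not\to0$.

\medskip\noindent\textsc{A function that reads the label}\medskip

\noindent Fix a smooth $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $0\leq\chi'\leq4$. The \emph{reading} of a block with index $j$ is $\chi(\zeta/r_j)$, where $\zeta$ is the statistic of that block. Let $u_j$ and $v_j$ be the readings of $A_j$ and $B_j$.

Call a block \emph{at rest} if its parameter is $0$ or $r_j$. Its \emph{correct} reading is then $0$ or $1$, respectively. By Lemma \ref{blocklemma}(e), a block at rest is read incorrectly with probability at most
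\[
\varepsilon_j/2+P\big(Z>3\sqrt{\log(j+1)}\big)\leq\varepsilon_j\leq1/16 .
\]
The gradient of a reading $u$ vanishes where $u\in\{0,1\}$. Hence (e) also gives
\begin{equation}\label{reading}
E_\theta[|Du|^2]\leq C4^j\ \mbox{ always},\qquad E_\theta[|Du|^2]\leq C4^j\varepsilon_j\ \mbox{ at rest}.
\end{equation}
Put $U_0=1$ and $U_j=u_1\cdots u_j$, and define
\[
F=\sum_{j\geq1}U_j(1-u_{j+1})v_j .
\]
Since $U_j(1-u_{j+1})=U_j-U_{j+1}$, we have $0\leq F\leq1$. Under $\mu$, each $u_j$ vanishes with probability at least $15/16$. By independence and (\ref{reading}), the $j$-th term has squared $\mathbb{D}^{1,2}$ norm at most $C4^j16^{-j}$. So the series converges in $\mathbb{D}^{1,2}$, and $F$ has a weak gradient.

The parameters $\theta^1(k)$ and $\theta^0(k)$ differ only in $B_k$, which enters only the $k$-th term of $F$. Therefore
\[
\ell_k(F)\geq(1-2\varepsilon_k)\prod_{j\leq k+1}(1-\varepsilon_j)\geq\frac12 .
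\]

\medskip\noindent\textsc{The energy}\medskip

\noindent The function $F$ is affine in each reading. Its partial derivative with respect to a reading is thus independent of the corresponding block. Gradients in different blocks are orthogonal, so
\begin{equation}\label{energy}
E_\theta[|DF|^2]=\sum_{u}E_\theta\Big[\Big(\frac{\partial F}{\partial u}\Big)^2\Big]E_\theta[|Du|^2],
\end{equation}
where $u$ runs over all readings. We have $\partial F/\partial v_j=U_j(1-u_{j+1})\leq U_{j-1}$. Also $|\partial F/\partial u_j|\leq U_{j-1}$, because the terms of $F$ that contain $u_j$ have their sum in $[0,U_{j-1}]$.

Let $\theta=\theta^i(s)$ with $s\in[k,k+1]$. The blocks $A_l$ with $l\geq k+2$ have parameter $0$, so $E_\theta[U_{j-1}^2]\leq16^{-(j-k-2)_+}$. By (\ref{reading}), the blocks at rest contribute to (\ref{energy}) at most
\[
C\sum_{j\geq1}4^j\varepsilon_j16^{-(j-k-2)_+}\leq C4^k\varepsilon_k .
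\]
At most one block is not at rest. We check that its partial derivative vanishes outside an event of probability at most $3\varepsilon_k$.
\begin{enumerate}
\item In the first move, a correct reading of $A_{k+1}$ gives $u_{k+1}=0$, so $\partial F/\partial v_{k+1}=0$.
\item In the second move, correct readings of $A_{k+2}$, $B_k$ and $B_{k+1}$ give $u_{k+2}=0$ and $v_k=v_{k+1}=i$. The terms of $F$ with index $j\geq k$ then add up to $iU_k$, so $\partial F/\partial u_{k+1}=0$.
\item In the third move, a correct reading of $A_{k+1}$ gives $u_{k+1}=1$, so $\partial F/\partial v_k=0$.
\end{enumerate}
The moving block therefore also contributes at most $C4^k\varepsilon_k$. We conclude that
\[
E_\nu[|DF|^2]\leq\frac12E[|DF|^2]+C\sum_{k\geq1}\frac{k\log^3(k+1)}{(k+1)^4}<\infty .
\]
Thus $F\in\Wn$, and Proposition \ref{scheme} gives the remaining assertions.
\end{proof}

\begin{remark}\rm
For the density of Theorem \ref{negative}, inequality (\ref{WP}) holds on $\Wn$ by Proposition \ref{domain}. It cannot be obtained there by approximation with cylindrical functions in the Sobolev norm. Under the hypothesis $\nu\in\cG_{\sqrt2}$ of \cite{L}, Corollary \ref{cor} shows that the two natural domains agree.
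\end{remark}

\subsection{A counterexample with higher integrability}

A different pair of curves gives a counterexample with all moments of order less than two.

\begin{theorem}\label{Lp}
On every infinite dimensional abstract Wiener space there is a countable convex combination $\nu\geq1/2$ of stochastic exponentials, satisfying (\ref{weakmoment}) and lying in $\cL^p$ for all $p<2$, such that $\Dn$ has infinite codimension in $\Wn$ and Markov uniqueness fails.
\end{theorem}

\begin{proof}
For each $n\geq k_0$ take one block, with statistic $\zeta_n$ and parameters
\[
a_n^2=n^3e^{n/2-3n^{3/4}},\qquad r_n=\sqrt{n+1},\qquad\eta_n=e^{-n}.
\]
Choose $k_0\geq4^4$ so large that $a_n\geq1$ for $n\geq k_0$ and $\sum_{n\geq k_0}3e^{-n/2+2n^{3/4}}\leq1/2$. Condition (\ref{growth}) holds, and $a_{n+1}/a_n$ is bounded above and below. Let $\theta^0=0$. For $s\in[k,k+1]$ let
\[
(\theta^1_k,\theta^1_{k+1})(s)=\sqrt s\,\Big(\cos\frac{\pi(s-k)}2,\ \sin\frac{\pi(s-k)}2\Big),
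\]
with all other components zero. Let $p_k=c\,k^3a_k^{-2}$, normalized as before. Since $\|\theta^1\|_a^2+\|\dot\theta^1\|_a^2\leq Ck/a_k^2$ on $[k,k+1]$, condition (\ref{resistance}) holds. By Lemma \ref{blocklemma}(b), for $1\leq p<2$,
\[
\|\nu\|_p\leq1+C\sum_ke^{-k/2+3k^{3/4}}e^{(p-1)k/2}<\infty .
\]

With $\chi$ as in the previous proof, define
\[
v_n=\chi\Big(\sqrt{\zeta_n^2+\zeta_{n+1}^2}-\sqrt n+n^{1/4}\Big),\qquad F=1-\prod_{n\geq k_0}(1-v_n).
\]
A standard normal vector in the plane has norm greater than $t$ with probability $e^{-t^2/2}$. So Lemma \ref{blocklemma}(e) gives
\begin{align}
\mu(v_n\neq0)&\leq2e^{-n}+e^{-(\sqrt n-n^{1/4}-2)^2/2}\leq3e^{-n/2+2n^{3/4}},\label{falsealarm}\\
E_{\theta^1(s)}[1_{\{v_k\neq1\}}]&\leq2e^{-k}+e^{-(k^{1/4}-3)^2/2}\leq Ce^{-\sqrt k/4},\qquad s\in[k,k+1].\label{miss}
\end{align}
Hence $E[F]\leq1/2$ and $E_{\theta^1(k)}[F]\to1$, so that $\ell_k(F)\not\to0$.

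Each $\zeta_n$ enters at most two factors of the product. The squared gradients of the partial products are therefore bounded by
\[
\Theta=C\sum_n\Big(a_n^21_{\{v_n\neq0\}}+(|D\zeta_n|^2-2a_n^2)_+\Big).
\]
By (\ref{falsealarm}) and Lemma \ref{blocklemma}(e), $E[\Theta]<\infty$. Thus $F\in\mathbb{D}^{1,2}$ and $|DF|^2\leq\Theta$. Moreover $DF=0$ a.e.\ on $\{v_k=1\}$, since $F=1$ there.

Let $s\in[k,k+1]$. For $|n-k|\geq2$, the variable $v_n$ has the same law under $L_{\theta^1(s)}d\mu$ as under $\mu$. For $|n-k|\leq1$ we use (\ref{miss}). This gives
\[
E_{\theta^1(s)}[|DF|^2]\leq E_{\theta^1(s)}[\Theta\,1_{\{v_k\neq1\}}]\leq C+Ca_k^2e^{-\sqrt k/4}.
\]
The right side is summable against $p_k$. Hence $F\in\Wn$, and Proposition \ref{scheme} applies.
\end{proof}

\begin{remark}\rm
For strongly positive densities, membership in one $\cG_\lambda$ with $\lambda>1$ implies $\Dn=\Wn$, while membership in every $\cG_\lambda$ with $\lambda<1$ does not. The endpoint $\cG_1=\cL^2$ is not settled here. We also do not know whether $\nu\in\cL^p$ for some finite $p>2$ is sufficient.
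\end{remark}

\end{document}
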